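\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fixed Share Suffices Against Arbitrary Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $K$-armed adversarial bandits in which the agent competes for $T$ rounds
with arm sequences that switch an unknown number $S$ of times. Kim and Yun obtained
regret $\tilde O(\min\{\sqrt{SKT\rho},S\sqrt{KT}\})$, where $\rho\ge1$ is a variance
parameter. We give a short, self-contained proof of this guarantee, using a different
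algorithm for which $\rho$ can be replaced by $1$. The proof therefore also recovers
the optimal rate $\tilde O(\sqrt{SKT})$ recently established by Zhang. It uses only
the textbook inequality for fixed share at a constant learning rate, a count of the
intervals on which a slow learner falls behind, and a telescoping sum.
\end{abstract}

\section{Introduction}

In a bandit problem an agent repeatedly pulls one of $K$ arms and learns the loss of
that arm alone. When the quality of the arms drifts, no single arm is a demanding
benchmark, and one compares the agent with sequences of arms that switch at most $S$
times in $T$ rounds. The right learning rate then depends on $S$, which the agent has
no reason to know.

With full information this causes little trouble: fixed share \citep{hw98} tracks a
switching expert, and strongly adaptive methods \citep{dgs15} reach
$\tilde O(\sqrt{ST})$ for all $S$ at once. For piecewise stationary stochastic
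bandits, $\tilde O(\sqrt{SKT})$ is also attainable without knowing $S$
\citep{ago19,sk22}. For adversarial bandits, \texttt{EXP3.S} \citep{acfs02} gives
$\tilde O(\sqrt{SKT})$ when tuned to $S$ and $\tilde O(S\sqrt{KT})$ otherwise, while
Bandit-over-Bandit \citep{csz19} learns the tuning at an additive cost of order
$T^{3/4}$.

The main theorem of \citet[Theorem~3.2]{ky25} gives an algorithm that does not know
$S$ and whose regret satisfies, for every $S\in[T-1]$,
\begin{equation}\label{eq:ky}
R_S(T)=\tilde O\Big(\min\big\{\sqrt{SKT\rho},\,S\sqrt{KT}\big\}\Big).
\end{equation}
Here $\rho$ is any upper bound on the expected final value of a variance threshold
kept by their algorithm. That threshold starts above $1$ and never decreases, so
$\rho\ge1$. Their proof combines the log-barrier master of \citet{alns17}, whose
learning rates increase, with bases whose learning rates decrease. More recently,
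\citet{zhang26} proved the stronger bound $O(\sqrt{(S+1)KT}\log^4T)$. His algorithm
starts a mirror descent routine on every dyadic interval, mixes the running routines,
and controls them through a non-uniform prior and implicit exploration.

In this paper we give an elementary proof that \eqref{eq:ky} is attainable for every
$\rho\ge1$. We prove the guarantee for a new algorithm, and make no claim about the
iterates of Kim and Yun's. Each of our learners is plain fixed share, with a uniform
start, a constant learning rate and nonnegative importance-weighted losses.

The outer design is due to \citet{zhang26}. A slow learner is separated from its
challengers by a fair coin, the challengers may copy it, dyadic intervals receive
heavy-tailed random learning rates, and the slow rate doubles once the challengers
have earned enough credit. The idea of paying for exploration with negative regret
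appears in \citet{qw26}. Our simplification has two parts. First, we keep one
challenger for each \emph{learning rate}, instead of one for each interval, and run
only one in each round. Second, we bound the slow learner's regret by \emph{counting}
the intervals on which it falls behind (Lemma~\ref{lem:count}). Both parts have
relatives in the stochastic literature: \citet{wl21} pause and resume learners on a
random multiscale schedule, and \citet{sk22} argue that many bad segments cannot all
escape a random replay.

\section{Problem Statement}

We use the model of \citet{ky25}. Let $K,T\ge2$ be known, and let
$l_1,\dots,l_T\in[0,1]^K$ be an arbitrary sequence of loss vectors, fixed before play.
In round $t$ the agent pulls $a_t\in[K]$ and sees only $l_t(a_t)$. A \emph{switch} of
a sequence is a pair of consecutive entries that differ. With $B_S$ the set of
sequences in $[K]^T$ having at most $S$ switches, the $S$-switch regret is
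\[
R_S(T)=\max_{\kappa\in B_S}\sum_{t=1}^T\big(\E[l_t(a_t)]-l_t(\kappa_t)\big).
\]
One algorithm must control $R_S(T)$ for all $S<T$. The notation $\tilde O$ hides
powers of $\log(KT)$, and
\[
H=\lfloor\log_2T\rfloor+1,\qquad L=\log\big((K+1)T\big)+2 .
\]

\section{Algorithm and Regret Analysis}

We describe the learners and their schedule, then their common update rule, and then
the algorithm.

\subsection{Leader-Base Framework}

A \emph{leader} learns over the arms $[K]$ at a rate $\eta$. For each
$h\in\mathcal H=\{0,\dots,H-1\}$, \emph{base} $h$ learns at rate $2^h\eta$ over
$\{0\}\cup[K]$, where action $0$ means copying the leader. Faster bases suffer more
from the variance of the estimators, so they are run less often.

A \emph{dyadic interval} is a subset of $[T]$ of the form
$\{m2^j+1,\dots,(m+1)2^j\}$ with integers $m,j\ge0$. There are $H$ possible lengths,
and distinct dyadic intervals of equal length are disjoint. Any interval in $[T]$ is
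partitioned by its maximal dyadic subintervals. There are at most two of these of each
length, hence at most $2H$ in all.

Each dyadic interval $J$ receives an independent \emph{label} $g_J\in\mathcal H$ with
$\Prob(g_J\ge h)=2^{-h}$ for $h\in\mathcal H$. The base that is active in round $t$ is
$h_t=\max_{J\ni t}g_J$. Since $\E[2^{g_J}]\le H$ and $t$ lies in at most $H$ dyadic
intervals,
\begin{equation}\label{eq:schedule}
\E[2^{h_t}]\le H^2 .
\end{equation}

\subsection{Fixed Share}

Fixed share on $d\le K+1$ actions with rate $\xi>0$ starts from the uniform
distribution $p_1$. On receiving $x_t\in[0,\infty)^d$, it moves to
\[
p_{t+1}(i)=\Big(1-\frac1T\Big)\frac{p_t(i)e^{-\xi x_t(i)}}{Z_t}+\frac1{dT},
\qquad Z_t=\sum_jp_t(j)e^{-\xi x_t(j)} .
\]
The following inequality is standard \citep[see][]{hw98,acfs02,cgls12}. Squares of
vectors are taken entrywise.

\begin{lemma}\label{lem:fs}
For any $n\le T$, any nonnegative inputs, and any actions $u_1,\dots,u_n$ with at most
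$m$ switches,
\[
\sum_{t=1}^n\big(\ip{p_t}{x_t}-x_t(u_t)\big)
\le\frac{(m+1)L}{\xi}+\frac\xi2\sum_{t=1}^n\ip{p_t}{x_t^2}.
\]
\end{lemma}

\begin{proof}
We have $\log Z_t\le Z_t-1\le-\xi\ip{p_t}{x_t}+\frac{\xi^2}2\ip{p_t}{x_t^2}$ and
$\log(1-1/T)\ge-2/T$. Hence, for each $i$,
\[
\xi\big(\ip{p_t}{x_t}-x_t(i)\big)
\le\log\frac{p_{t+1}(i)}{p_t(i)}+\frac2T+\frac{\xi^2}2\ip{p_t}{x_t^2}.
\]
All probabilities lie in $[1/(dT),1]$. So over each of the at most $m+1$ stretches on
which $u_t$ equals a constant $i$, the first two terms on the right sum to at most
$\log(dT)+2\le L$.
\end{proof}

\subsection{Leader-Base Fixed Share}

Algorithm~\ref{alg} runs in epochs, each with a \emph{budget} $W$ that determines
$\eta$. In every round a fair coin gives the choice of arm either to the leader or to
the active base, and the leader learns only from its own turns. The \emph{credit} $G$
estimates how much loss the agent has saved compared with always following the leader.
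When it reaches $4W$, the budget doubles and everything restarts.

\begin{algorithm}[ht]
\caption{Leader-base fixed share}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $T$, $K$. Epoch $k=1,2,\dots$ has budget $W_k=2^{k-1}W_1$,
where $W_1=2H\sqrt{LKT}$.
\STATE \textbf{At the start of an epoch with budget $W$:} set $\eta=W/(H^2KT)$ and
$G=0$. Draw new labels. Start new copies of fixed share for the leader (rate $\eta$)
and for each base $h\in\mathcal H$ (rate $2^h\eta$).
\FOR{each round $t$ of the epoch}
\STATE \textbf{Choose an arm:}
\STATE Let $q_t$ and $p_t$ be the current distributions of the leader and of base $h_t$.
\STATE Independently draw $b_t\sim q_t$, $i_t\sim p_t$ and a fair bit $c_t\in\{0,1\}$.
\STATE Pull $a_t=i_t$ if $c_t=0$ and $i_t\ne0$. Otherwise pull $a_t=b_t$.
\STATE \textbf{Form the estimators} (only $l_t(a_t)$ is needed): for $a\in[K]$,
\STATE $\displaystyle z_t(a)=\frac{c_t\,l_t(a)\ind\{b_t=a\}}{q_t(a)},\qquad
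x_t(0)=c_t\,l_t(b_t),\qquad
x_t(a)=\frac{(1-c_t)\,l_t(a)\ind\{i_t=a\}}{p_t(a)}.$
\STATE \textbf{Update:}
\STATE Give $z_t$ to the leader and $x_t$ to base $h_t$. The other bases do not move.
\STATE Add $x_t(0)-\ip{p_t}{x_t}$ to $G$. End the epoch if $G\ge4W$ or $t=T$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm}
For every $0\le S<T$, Algorithm~\ref{alg} satisfies
\[
R_S(T)\le100\,H^3\sqrt{L(S+1)KT}.
\]
In particular, it satisfies \eqref{eq:ky} for every $S\in[T-1]$ and every $\rho\ge1$.
\end{theorem}

\begin{proof}
Fix $\kappa\in B_S$ and put $D=W_1\sqrt{S+1}$. Until the last step we study a single
epoch, with budget $W$ and first round $s$, and condition on everything before it. Let
$\tau$ be its last round and $G$ its final credit, and write $\sum_t$ for
$\sum_{t=s}^\tau$. Whether $t\le\tau$ is decided before round $t$, so in the
expectation of such a sum each term may be replaced by its conditional mean. The choice
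of $\eta$, and the fact that the credit rises by at most $x_t(0)\le1$ per round, give
\begin{equation}\label{eq:basic}
\frac L\eta=\frac{W_1^2}{4W}\le\frac W4,\qquad G\le4W+1\le5W .
\end{equation}

Define
\[
r_t(0)=0,\qquad r_t(a)=c_tl_t(b_t)-(1-c_t)l_t(a)\quad(a\in[K]),\qquad
Q=\E\sum_tr_t(\kappa_t).
\]
Given the labels and the earlier rounds, $r_t(a)$ has mean
$\frac12(\ip{q_t}{l_t}-l_t(a))$, so $2Q$ is the leader's regret. The increment of the
credit has mean $\frac12\sum_{a\in[K]}p_t(a)(\ip{q_t}{l_t}-l_t(a))$, which is also the
mean of $\ip{q_t}{l_t}-l_t(a_t)$. Thus the regret of the epoch is
\begin{equation}\label{eq:decomp}
\E\sum_t\big(l_t(a_t)-l_t(\kappa_t)\big)=2Q-\E[G].
\end{equation}

\paragraph{Credit from the bases.}
The losses are fixed, and the leader's updates involve neither the labels nor the
bases. We may therefore generate $\mathcal L=(b_t,c_t)_{t=s}^T$ first, as if the epoch
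never ended, and independently of the labels. This determines every $r_t$. Given
$\mathcal L$, the labels and $i_s,\dots,i_{t-1}$,
\begin{equation}\label{eq:moments}
x_t(0)-x_t(i)\ \text{ has mean }r_t(i)\text{ for each }i,\qquad
\ip{p_t}{x_t^2}\ \text{ has mean at most }K.
\end{equation}
Let $u$ be any sequence in $\{0\}\cup[K]$, and let $m_h$ count the switches of its
subsequence on the rounds $t\in[s,\tau]$ with $h_t=h$. Summing Lemma~\ref{lem:fs} over
the bases and adding $G$ to both sides gives, on every sample path,
\begin{equation}\label{eq:bases}
\sum_t\big(x_t(0)-x_t(u_t)\big)\le G+V+\frac L\eta\sum_{h\in\mathcal H}2^{-h}m_h,
\qquad\text{where }
V=\frac{2L}\eta+\frac\eta2\sum_t2^{h_t}\ip{p_t}{x_t^2}.
\end{equation}
By \eqref{eq:schedule}, \eqref{eq:basic} and \eqref{eq:moments}, we have
$\E[V\mid\mathcal L]\le W/2+\eta H^2KT/2=W$.

The choice $u\equiv0$ shows that $G+V\ge0$. As $V\ge0$, it follows that
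$G+V\ge4W\ind\{G\ge4W\}$, and so
\begin{equation}\label{eq:credit}
\E[G]\ge4W\,\Prob(G\ge4W)-W .
\end{equation}
A second choice of $u$ shows that the leader cannot fall behind often without ending
the epoch.

\begin{lemma}\label{lem:count}
Fix $h\in\mathcal H$ and let $\lambda=8L/(2^h\eta)$. Call a dyadic interval
$J\subseteq[s,T]$ \emph{bad} if $\sum_{t\in J}r_t(a)\ge\lambda$ for some arm $a$. The
number $N$ of bad intervals with $\min J\le\tau$ satisfies
$\lambda\,\E[N]\le16H\,2^hW$.
\end{lemma}

\begin{proof}
Condition on $\mathcal L$, which fixes the bad intervals, and consider only those of
one length. Call such an interval \emph{marked} if $g_J\ge h$. Let $N'$ count the bad
intervals of this length with $\min J\le\tau$, and let $M$ count the marked ones among
them. The label $g_J$ affects no round before $\min J$, so it is independent of the
event $\{\min J\le\tau\}$. Hence $\E[M]=2^{-h}\E[N']$.

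For each marked $J$, take an arm $a$ that makes it bad, and set $u_t=a$ on the
shortest suffix of $J$ over which $r_t(a)$ sums to at least $\lambda$. By minimality,
every prefix of this suffix has a nonnegative sum. Set $u_t=0$ in all other rounds. At
most one marked interval is cut short by $\tau$, so
\[
\sum_tr_t(u_t)\ge\lambda(M-1).
\]
Bases $j<h$ are never active on a marked interval, so $m_j=0$ for them, while
$m_j\le2M$ for $j\ge h$. Therefore
$\frac L\eta\sum_j2^{-j}m_j\le4LM/(2^h\eta)=\lambda M/2$.

Since $u$ depends only on $\mathcal L$ and the labels, we may take expectations in
\eqref{eq:bases} using \eqref{eq:moments}:
\[
\lambda\big(\E[M]-1\big)\le5W+W+\tfrac\lambda2\,\E[M].
\]
By \eqref{eq:basic}, $\lambda\le2W$. Thus $\lambda\E[M]\le16W$, that is,
$\lambda\E[N']\le16\cdot2^hW$. Now sum over the $H$ lengths.
\end{proof}

\paragraph{Regret from the leader.}
Suppose first that $W\ge D$. Given the earlier rounds, $\ip{q_t}{z_t}-z_t(\kappa_t)$
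has the same mean as $r_t(\kappa_t)$, and $\ip{q_t}{z_t^2}$ has mean at most $K/2$. So
Lemma~\ref{lem:fs} and \eqref{eq:basic} give
\[
Q\le\frac{(S+1)L}\eta+\frac{\eta KT}4\le\frac{D^2}{4W}+\frac W4\le\frac W2 .
\]

Suppose now that $W<D$, and take the integer $h\ge0$ with $D/2<2^hW\le D$. It belongs
to $\mathcal H$ because $2^h\le\sqrt{S+1}\le T$. The threshold
$\lambda=2W_1^2/(2^hW)$ of Lemma~\ref{lem:count} satisfies $(S+1)\lambda\le4D$ and
$\lambda\ge2W_1/\sqrt{S+1}>1$. In particular, no singleton is bad.

Partition $[s,\tau]$ into at most $2H(S+1)$ dyadic intervals on each of which $\kappa$
is constant. As long as some piece is bad, cut it in half. Each cut adds one piece and
uses a different bad interval inside $[s,\tau]$. We finish with at most $2H(S+1)+N$
pieces, none of them bad, and therefore
\[
Q\le2H(S+1)\lambda+\lambda\,\E[N]\le8HD+16HD=24HD .
\]
In both cases,
\begin{equation}\label{eq:leader}
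2Q\le48HD+W .
\end{equation}

\paragraph{Overall regret.}
By \eqref{eq:decomp}, \eqref{eq:credit} and \eqref{eq:leader}, the regret of the epoch
is at most
\[
48HD+2W-4W\,\Prob(G\ge4W).
\]
Let $\pi_k$ be the probability that epoch $k$ takes place. Epoch $k+1$ takes place
only if the credit of epoch $k$ reaches $4W_k=2W_{k+1}$. Removing the conditioning, we
find that epoch $k$ contributes at most
\[
48HD+2W_k\pi_k-2W_{k+1}\pi_{k+1}
\]
to the expected regret. There are at most $H$ epochs, since the credit never exceeds
$T<4W_H$. The sum over $k\le H$ telescopes, giving
\[
R_S(T)\le48H^2D+2W_1\le50H^2D=100\,H^3\sqrt{L(S+1)KT}.
\]
Finally, $\sqrt{(S+1)KT}\le\sqrt2\,\min\{\sqrt{SKT\rho},S\sqrt{KT}\}$ whenever
$S,\rho\ge1$, which gives \eqref{eq:ky}.
\end{proof}

We now compare this proof with the earlier ones. In \citet{ky25}, a base's estimator is
divided by the probability that the master selects that base. This division creates
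$\rho$, and the log-barrier and the two schedules of learning rates serve to offset it.
Here a base is judged only on the rounds in which it is active. There is no such
division, and no master has to be learned.

In \citet{zhang26}, there are order $T$ routines, and the non-uniform prior keeps their
total start-up cost small. Our bases start once per epoch, and their start-up costs
form the geometric series $\sum_hL/(2^h\eta)\le2L/\eta$. His routines also learn from
an arm drawn from a common mixture, which is the reason for implicit exploration. Our
active base samples from its own distribution, so there is no bias to control. For
$K\le T$, the logarithmic factor improves slightly, from $\log^4T$ to $\log^{7/2}T$.

\begin{remark}
Theorem~\ref{thm} also contains the other rate of \citet[Theorem~3.1]{ky25}, namely
$\tilde O(S^{1/2}K^{1/3}T^{2/3})$. Indeed, $\sqrt{KT}\le K^{1/3}T^{2/3}$ when
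$K\le T$, and otherwise the trivial bound $R_S(T)\le T$ suffices.
\end{remark}

\begin{remark}[Implementation]
All updates are explicit, and no projection is needed. If each label is drawn when it
is first used, a round costs $O(K+\log T)$ operations, apart from the at most $H$
initializations.
\end{remark}

\begin{remark}
Generating $\mathcal L$ in advance requires the losses to be fixed before play, as they
are in the definition of $R_S(T)$. The assumption cannot be dropped: against an adaptive
adversary, no algorithm has regret $\tilde O(\sqrt{SKT})$ for all $S$ \citep{mz21}.
\end{remark}

\section{Conclusion}

We proved the switching-regret guarantee of Kim and Yun, in the stronger form due to
Zhang, from a single inequality for fixed share. Applied to the bases, the inequality
bounds both the cost of running them and the number of intervals on which the leader
falls behind. Applied to the leader, it covers the epochs whose learning rate is
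already large. The credit earned in each epoch pays for the larger rate of the next.

\end{document}
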